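\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{deff}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\COP}{\mathrm{MC}_{\mathrm{COP}}}
\newcommand{\GPP}{\mathrm{MC}_{\mathrm{GPP}}}
\newcommand{\QAP}{\mathrm{MC}_{\mathrm{QAP}}}
\newcommand{\FIX}{\mathrm{MC}_{\mathrm{fix}}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{MC}}}

\title{On comparing semidefinite bounds for the bandwidth of graphs with symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the main result of Van Dam and Sotirov on the
bandwidth of graphs with symmetry. It states that fixing two vertices in the semidefinite
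relaxation of the quadratic assignment problem gives a lower bound for the minimum cut, that
this bound dominates the earlier ones, and that it equals the bound obtained by fixing two
vertices in the graph partition relaxation. All relaxations involved describe arrays of vectors
with prescribed row and column sums. Fixing a vertex deletes a row, and one passes between
assignments and partitions by merging or splitting columns. No matrix algebras or block
diagonalizations are needed. The proof also shows that the Povh-Rendl relaxation is equivalent
to the quadratic assignment relaxation, which Van Dam and Sotirov left open, and it corrects the
statement of one of their bijections.
\end{abstract}

\section{Introduction}

The bandwidth of a graph is the least $k$ for which its vertices can be ordered so that adjacent
vertices are at most $k$ places apart. Computing it is NP-hard \cite{Pap}. Several lower bounds
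go through the minimum cut (MC) problem, which asks for two disjoint vertex sets of prescribed
sizes with as few edges between them as possible.

Helmberg et al.~\cite{HRMP} bounded the minimum cut by Laplacian eigenvalues, and Povh and Rendl
\cite{PR07} strengthened this to a semidefinite programming (SDP) bound. Van Dam and Sotirov
\cite{DS} started from the relaxation of the quadratic assignment problem (QAP) by Zhao et
al.~\cite{ZKRW}, and fixed one vertex on either side of the cut. They showed that the resulting
bound is valid, that it dominates the QAP and Povh-Rendl bounds, and that it can also be obtained
from the relaxation of the graph partition problem (GPP) by Wolkowicz and Zhao \cite{WZ}. We
take these statements together (Theorems 1--4, Proposition 2, and Corollary 1 in the arXiv
version of \cite{DS}) as their main theorem.

The proof in \cite{DS} has several ingredients. The comparison with the Povh-Rendl bound rests on
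a description of the QAP feasible set from \cite[Lemma 6]{PR09}. The removal of the fixed
vertices is justified by analogy with \cite[Theorem 27.3]{Sot12}. The passage from the GPP to the
QAP uses a reformulation from \cite{KOP}, a coherent algebra of dimension twelve, and its block
diagonalization, after which four linear matrix inequalities remain to be checked. Related
comparisons for equipartition and bisection are given in \cite{KPSD,Sot12,Sot14}. Recently, Hou,
Nguyen, and Toh \cite[proof of Proposition 4.8]{HNT} observed that, for QAP matrices that are
invariant under permuting a class of facilities, the difference of a diagonal and an off-diagonal
block within the class is a weighted Laplacian. This is the fact behind three of the four
inequalities. \\

\noindent
{\bf Main results and outline}

\vspace{0.2cm}
\noindent
We derive the whole theorem from three elementary lemmas on arrays of vectors. The first says
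that all the relaxations describe such arrays, the QAP being the case in which every part has
size one (Section \ref{sec:arrays}). The second says that fixing a vertex deletes a row (Section
\ref{sec:fix}). The third splits the columns of an array by the explicit formula \eqref{split}
(Section \ref{sec:split}). This formula replaces the reformulation, the coherent algebra, and the
block diagonalization. Since it produces vectors, there is no matrix inequality left to check.
The only outside fact that we use is that positive semidefinite matrices are Gram matrices.

The theorem is proved in Section \ref{sec:main}. It differs from the statements in \cite{DS} in
two places. First, we obtain that the Povh-Rendl bound is \emph{equal} to the QAP bound, which
answers the question at the end of \cite[Section 4.1]{DS}. Second, \cite[Theorem 4]{DS} expresses
an equivalence as a bijection between two feasible sets. We prove the equivalence, and we prove
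the bijection for the invariant feasible matrices, as one uses in a symmetry-reduced program. In
Section \ref{sec:bij} we show that the unrestricted statement is false for all part sizes for
which it says more.

Several ideas are borrowed. Merging columns is the block summation of \cite{DS}, and we keep the
short arguments of \cite{DS} on orbitals and on passing from cuts to the bandwidth. Lemma
\ref{lem:arrays} is a vector form of known descriptions of feasible sets \cite{PR09,WZ}; see also
Burer \cite{Bur}. Orthogonal vectors that sum to a unit vector are standard in relaxations of
constraint satisfaction problems, see, e.g., \cite{Rag}, and regular simplices serve as labels in
\cite{FJ}. The correction term in \eqref{split} factors, edge by edge, the Laplacian that appears
in \cite{HNT}. Our contribution is the direct construction \eqref{split} and the reduction of all
the comparisons to operations on one kind of array.

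Section \ref{sec:prelim} contains notation, and Section \ref{sec:old} recalls the relaxations.
The computations and the upper bound heuristic of \cite{DS} are not discussed.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation and definitions}

Throughout, $G$ is an undirected graph on $V=\{1,\dots,n\}$ with adjacency matrix $A=(a_{vw})$
and bandwidth $\sigma_\infty(G)$. We write $I$, $J$, and $u$ for the identity matrix, the
all-ones matrix, and the all-ones vector, $E_{ij}$ for the matrix units, and $\Pi_n$ for the set
of permutation matrices of order $n$. The principal submatrix of $A$ on $\alpha$ is $A(\alpha)$.
By $Y\geq 0$ we mean that $Y$ is entrywise nonnegative, and by $Y\succeq 0$ that it is symmetric
positive semidefinite.

A matrix $Y\succeq 0$ with $k\times k$ blocks of order $n$ is the Gram matrix of vectors
$z_{vi}$, where $i$ indicates the block and $v$ the place within it. For $M$ of order $k$ and $N$
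of order $n$ we then have
\begin{equation}\label{trace}
\tr (M\otimes N)Y=\sum_{i,j}\sum_{v,w} M_{ij}N_{vw}\; z_{vi}\cdot z_{wj}.
\end{equation}

For $k\geq2$ and $c\geq 0$, a \emph{regular simplex} with $k$ vertices and squared radius $c$
consists of $k$ vectors with sum zero, squared length $c$, and pairwise inner products
$-c/(k-1)$. The columns of $\sqrt{ck/(k-1)}\,(I_k-\frac1k J_k)$ are an example.

\subsection{Symmetry in the graph and in the cut}

Let $\mathcal O_1,\dots,\mathcal O_\ell$ be the orbits of the automorphism group of $G$ on
ordered pairs of distinct vertices (the \emph{orbitals}). For each $h$, choose any pair
$(r_{h1},r_{h2})\in\mathcal O_h$.

Let $m=(m_1,m_2,m_3)$ be integers with sum $n$, where $m_1,m_2\geq 1$ and $m_3\geq0$. Divide the
\emph{positions} $1,\dots,n$ into consecutive sets $T_1,T_2,T_3$ of these sizes. The \emph{cut
graph} joins every position in $T_1$ to every position in $T_2$. Its adjacency matrix
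$B=(b_{st})$ is thus given by
\begin{equation}\label{BD}
b_{st}=D_{ij}\quad (s\in T_i,\ t\in T_j),\qquad\text{where } D=E_{12}+E_{21}\in\mathbb R^{3\times3}.
\end{equation}
Choose any edge $(s_1,s_2)$ of the cut graph. We may assume that $s_1\in T_1$ and $s_2\in T_2$,
because reversing pairs only permutes the orbitals. Let $\Pi_n(h)$ consist of the $X\in\Pi_n$
with $X_{r_{h1}s_1}=X_{r_{h2}s_2}=1$.

Let $H$ be the group of permutations of the positions that preserve each $T_i$, and let $H'$ be
its subgroup that fixes $s_1$ and $s_2$. A family of vectors $x_{vs}$, or its Gram matrix, is
\emph{invariant} under such a group if $x_{v\pi(s)}\cdot x_{w\pi(t)}=x_{vs}\cdot x_{wt}$ for all
$v,w,s,t$ and all $\pi$ in the group.

\section{Known bounds for the minimum cut problem} \label{sec:old}

The minimum cut $\OPT$ is the least number of edges between $S_1$ and $S_2$ over all partitions
$(S_1,S_2,S_3)$ of $V$ with $|S_i|=m_i$. We recall its relaxations as they are stated in
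\cite{DS}. The name of a program also stands for its optimal value.

\subsection{Bounds from the graph partition problem}

The relaxation of Povh and Rendl \cite{PR07} is
\[
(\COP)\quad
\begin{array}{rll}
\min & \frac12\tr(D\otimes A)Y\\[.5ex]
\text{s.t.} & \frac12\tr((E_{ij}+E_{ji})\otimes I_n)Y=m_i\delta_{ij}, & 1\leq i\leq j\leq 3\\[.5ex]
& \tr(J_3\otimes E_{vv})Y=1, & v\in V\\[.5ex]
& \tr(J_3E_{ii}\otimes E_{vv}J_n)Y=m_i, & 1\leq i\leq3,\ v\in V\\[.5ex]
& \frac12\tr((E_{ij}+E_{ji})\otimes J_n)Y=m_im_j, & 1\leq i\leq j\leq 3\\[.5ex]
& Y\geq0,\quad Y\succeq0.
\end{array}
\]
That of Wolkowicz and Zhao \cite{WZ}, with nonnegativity added, is
\[
(\GPP)\quad
\begin{array}{rl}
\min & \frac12\tr(D\otimes A)Y\\[.5ex]
\text{s.t.} & \tr((J_3-I_3)\otimes I_n)Y=0\\[.5ex]
& \tr(I_3\otimes J_n)Y+\tr Y-2y^{\mathrm T}((m+u_3)\otimes u_n)+\sum_i m_i^2+n=0\\[.5ex]
& Y\geq0,\quad \begin{pmatrix}1&y^{\mathrm T}\\ y&Y\end{pmatrix}\succeq0.
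\end{array}
\]
The program $\GPP^h$ has the further constraints $\tr(E_{ii}\otimes E_{r_{hi}r_{hi}})Y=1$ for
$i=1,2$.

\subsection{Bounds from the quadratic assignment problem}

Say that $X\in\Pi_n$ places vertex $v$ at position $s$ if $X_{vs}=1$. Then
$\frac12\tr X^{\mathrm T}AXB$ counts the edges between the vertices placed in $T_1$ and those
placed in $T_2$, so its minimum is $\OPT$. The corresponding relaxation \cite{ZKRW,PR09} is
\[
(\QAP)\quad
\begin{array}{rl}
\min & \frac12\tr(B\otimes A)Y\\[.5ex]
\text{s.t.} & \tr(I_n\otimes E_{jj})Y=\tr(E_{jj}\otimes I_n)Y=1,\quad j=1,\dots,n\\[.5ex]
& \tr(I_n\otimes(J_n-I_n)+(J_n-I_n)\otimes I_n)Y=0\\[.5ex]
& \tr JY=n^2,\quad Y\geq0,\quad Y\succeq0.
\end{array}
\]
The program $\QAP^h$ has the further constraints $\tr(E_{s_is_i}\otimes E_{r_{hi}r_{hi}})Y=1$ for
$i=1,2$.

Finally, put $\alpha=V\setminus\{r_{h1},r_{h2}\}$ and $\beta=\{1,\dots,n\}\setminus\{s_1,s_2\}$.
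The program $\FIX^h$ has a variable $Y$ indexed by $\alpha\times\beta$, the constraints of $\QAP$
with $n-2$ in place of $n$, and the objective
\begin{equation}\label{fixobj}
\tfrac12\tr\big(B(\beta)\otimes A(\alpha)+\Diag(\hat c)\big)Y+a_{r_{h1}r_{h2}},
\qquad \hat c_{vs}=2\sum_{i=1}^2a_{vr_{hi}}b_{s_is}.
\end{equation}
The bound of Van Dam and Sotirov is $\FIX=\min_h\FIX^h$.

\section{A new comparison of the bounds} \label{sec:new}

In this section we rewrite all these programs in one form, and then compare them by operations
on rows and columns.

\subsection{The relaxations and arrays of vectors} \label{sec:arrays}

In the following definition, and in Lemmas \ref{lem:fix} and \ref{lem:split}, $m$ may be any
finite list of nonnegative integers.

\begin{deff}
An \emph{$m$-array} is a family of vectors $z_{vi}$, with rows $v$ and columns $i$, such that for
some unit vector $e$:
\begin{enumerate}
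\item[(A1)] every row has sum $e$, and column $i$ has sum $m_ie$;
\item[(A2)] all inner products $z_{vi}\cdot z_{wj}$ are nonnegative, and $z_{vi}\cdot z_{vj}=0$
for $i\neq j$.
\end{enumerate}
We identify an array with its Gram matrix. A \emph{$u$-array} is one in which every $m_i$ is $1$.
\end{deff}

Taking the inner product of $z_{vi}$ with its row sum, of $e$ with a column sum, and of $z_{vi}$
with its column sum gives, in turn,
\begin{equation}\label{basic}
z_{vi}\cdot e=\|z_{vi}\|^2,\qquad
\sum_v\|z_{vi}\|^2=m_i,\qquad
\sum_{w\neq v}z_{vi}\cdot z_{wi}=(m_i-1)\|z_{vi}\|^2 .
\end{equation}
So a column with $m_i=0$ is zero, and may be dropped or added at will. In a column with $m_i=1$
the entries are mutually orthogonal.

\begin{lem}\label{lem:arrays}
The feasible matrices $Y$ of $\COP$, and those of $\GPP$, are exactly the $m$-arrays; in $\GPP$
necessarily $y=\diag(Y)$. The feasible matrices of $\QAP$ are exactly the $u$-arrays.
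\end{lem}

\begin{proof}
Write $Y$ as the Gram matrix of vectors $z_{vi}$ with row sums $R_v$ and column sums $C_i$, and
read the constraints by \eqref{trace}. Each program requires $Y\geq0$ and requires a sum of the
products $z_{vi}\cdot z_{vj}$ $(i\neq j)$ to vanish. So we may assume (A2), and must show that
the remaining constraints amount to (A1).

In $\COP$ they are $\sum_v\|z_{vi}\|^2=m_i$, $\|R_v\|^2=1$, $R_v\cdot C_i=m_i$, and
$C_i\cdot C_j=m_im_j$. They give $\|C_i-m_iR_v\|^2=0$ for all $i$ and $v$, and hence (A1) with
$e=C_1/m_1$. Conversely, they follow from (A1) and \eqref{basic}.

In $\GPP$ we factor the bordered matrix, so that $y_{vi}=e\cdot z_{vi}$ for a unit vector $e$.
The remaining equation reads
\[
\sum_i\|C_i-m_ie\|^2+\sum_v\|R_v-e\|^2=0,
\]
which is (A1). Then $y=\diag(Y)$ by \eqref{basic}.

In $\QAP$ they say that each column has mutually orthogonal entries, that all $R_v$ and $C_i$ are
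unit vectors, and that $\sum_vR_v=\sum_iC_i$ has length $n$. A sum of $n$ unit vectors has length
$n$ only if they coincide, which gives (A1). Conversely, the constraints follow from (A1) and
\eqref{basic}.
\end{proof}

\subsection{Fixing a vertex by deleting a row} \label{sec:fix}

\begin{lem}\label{lem:fix}
Let $m_i\geq1$, and let $m'$ arise from $m$ by lowering $m_i$ by one. In an $m$-array with
$\|z_{ri}\|=1$, row $r$ has $e$ in column $i$ and zeros elsewhere. Deleting this row is a
bijection from such arrays to the $m'$-arrays on the other rows.
\end{lem}

\begin{proof}
The first claim follows from $\sum_j\|z_{rj}\|^2=\|e\|^2=1$. Deleting or inserting such a row
changes the sum of column $i$ by $e$, and changes no other column sum. Insertion preserves (A2)
and is determined by the Gram matrix, because $e\cdot z_{vj}=\|z_{vj}\|^2\geq0$.
\end{proof}

\subsection{Merging and splitting columns} \label{sec:split}

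\begin{lem}\label{lem:split}
Let a set of columns be partitioned into sets $T_i$ of sizes $m_i$. If $x$ is a $u$-array on
these columns, then the merged family
\begin{equation}\label{merge}
z_{vi}=\sum_{s\in T_i}x_{vs}
\end{equation}
is an $m$-array. Every $m$-array arises in this way from exactly one $u$-array that is invariant
under the permutations preserving each $T_i$.
\end{lem}

\begin{proof}
Properties (A1) and (A2) pass from $x$ to $z$ by summation.

Conversely, let $z$ be an $m$-array. For each $i$ with $m_i\geq2$ and each pair of rows $v<w$,
take a regular simplex $(q^{vw}_s)_{s\in T_i}$ of squared radius $z_{vi}\cdot z_{wi}$. Place
these simplices in new dimensions, orthogonal to each other and to $z$. If $T_i=\{s\}$, put
$q^{vw}_s=0$. Set $q^{wv}_s=-q^{vw}_s$ and
\begin{equation}\label{split}
x_{vs}=\frac1{m_i}\Big(z_{vi}+\sum_{w\neq v}q^{vw}_s\Big)\qquad(s\in T_i).
\end{equation}
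Each simplex has sum zero, so \eqref{merge} holds and the rows of $x$ have sum $e$. In a column
of $x$ the $q$'s cancel in pairs, so the columns have sum $e$ too. For $s\in T_i$ and $t\in T_j$,
\[
m_im_j\;x_{vs}\cdot x_{wt}=
\begin{cases}
z_{vi}\cdot z_{wj} & \text{if } i\neq j,\\[.5ex]
z_{vi}\cdot z_{wi}-q^{vw}_s\cdot q^{vw}_t & \text{if } i=j,\ v\neq w,\\[.5ex]
\|z_{vi}\|^2+\sum_{p\neq v}q^{vp}_s\cdot q^{vp}_t & \text{if } i=j,\ v=w.
\end{cases}
\]
The first expression is nonnegative by (A2), and the second by the choice of the radius. For
$s\neq t$ the third is $\|z_{vi}\|^2-\frac1{m_i-1}\sum_{p\neq v}z_{vi}\cdot z_{pi}$, which is
zero by \eqref{basic}. Hence $x$ is a $u$-array. It is invariant because the simplices are
regular.

For uniqueness, let $x$ be any invariant $u$-array that satisfies \eqref{merge}, so that
$z_{vi}\cdot z_{wj}=\sum_{s\in T_i,\,t\in T_j}x_{vs}\cdot x_{wt}$. The terms for which exactly
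one of $v=w$ and $s=t$ holds are zero, and the other terms are equal by invariance. So the sum
determines every term.
\end{proof}

\subsection{The lower bounds for the minimum cut and the bandwidth} \label{sec:main}

For two programs, we write $P\twoheadrightarrow Q$ if an affine map that preserves the objective
takes the feasible set of $P$ onto that of $Q$. We write $P\cong Q$ if this map can be taken to
be a bijection. In both cases the programs are equivalent: they attain the same objective values.

\begin{thm}\label{thm:main}
For every graph $G$, and every choice of $m$, $(s_1,s_2)$, and $(r_{h1},r_{h2})$ as in Section
\ref{sec:prelim}, the following hold.
\begin{enumerate}
\item[\rm(i)] $\QAP\twoheadrightarrow\GPP\cong\COP$. The first map is a bijection on the
$H$-invariant feasible matrices.
\item[\rm(ii)] $\FIX^h\cong\QAP^h\twoheadrightarrow\GPP^h$ for every $h$. The second map is a
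bijection on the $H'$-invariant feasible matrices.
\item[\rm(iii)] $\OPT=\min_h\min_{X\in\Pi_n(h)}\frac12\tr X^{\mathrm T}AXB$, and
\[
\OPT\ \geq\ \FIX=\min_h\GPP^h\ \geq\ \QAP=\GPP=\COP .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Merging is linear on Gram matrices, and it preserves the objective by \eqref{trace} and
\eqref{BD}. Now apply Lemmas \ref{lem:arrays} and \ref{lem:split}.

(ii) Write $r_i=r_{hi}$. The feasible points of $\QAP^h$ are the $u$-arrays with
$\|x_{r_is_i}\|=1$ for $i=1,2$. Delete rows $r_1,r_2$, and drop columns $s_1,s_2$, which are then
zero. By Lemma \ref{lem:fix} this is a bijection onto the $u$-arrays on $\alpha\times\beta$, that
is, onto the feasible set of $\FIX^h$. The only nonzero vectors removed are
$x_{r_1s_1}=x_{r_2s_2}=e$, and $e\cdot x_{vs}=\|x_{vs}\|^2$. So the bijection respects
$H'$-invariance, and the objective of $\QAP^h$ equals
\[
\frac12\sum_{v,w\in\alpha}\sum_{s,t\in\beta}a_{vw}b_{st}\,x_{vs}\cdot x_{wt}
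+\sum_{v\in\alpha}\sum_{s\in\beta}\sum_{i=1}^2a_{vr_i}b_{s_is}\|x_{vs}\|^2+a_{r_1r_2},
\]
which is \eqref{fixobj}.

In the same way, deleting rows $r_1,r_2$ identifies the feasible points of $\GPP^h$ with the
$(m_1-1,m_2-1,m_3)$-arrays on $\alpha$. Under these two identifications, merging along
$T_1,T_2,T_3$ becomes merging along $T_1\setminus\{s_1\}$, $T_2\setminus\{s_2\}$, $T_3$. Lemma
\ref{lem:split} for this partition gives the remaining claims.

(iii) Take an optimal $X\in\Pi_n$. The pair of vertices that it places at $(s_1,s_2)$ lies in
some $\mathcal O_h$. After composing with an automorphism of $G$, which does not change the size
of the cut, we have $X\in\Pi_n(h)$. This proves the first identity. The array $x_{vs}=X_{vs}e$ is
feasible for this $\QAP^h$ and has value $\OPT$. Since every $\QAP^h$ is $\QAP$ with more
constraints, we get $\OPT\geq\min_h\QAP^h\geq\QAP$. The rest follows from (i) and (ii).
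\end{proof}

The bound for the bandwidth follows by the counting argument of \cite[Section 4.5]{DS}, which
refines one from \cite{PR07}.

\begin{cor}
If $\FIX>0$, then
$\sigma_\infty(G)\geq m_3+\Big\lceil-\frac12+\sqrt{2\lceil\FIX\rceil+\frac14}\,\Big\rceil$.
\end{cor}

\begin{proof}
In an optimal ordering, let $S_1$ be the first $m_1$ vertices and $S_2$ the last $m_2$. Every
pair in $S_1\times S_2$ is $m_3+j$ places apart for some $j\geq1$, and each $j$ occurs at most
$j$ times. At least $\OPT\geq\lceil\FIX\rceil\geq1$ of these pairs are edges. Hence
$k=\sigma_\infty(G)-m_3$ is positive and satisfies $k(k+1)/2\geq\lceil\FIX\rceil$.
\end{proof}

\subsection{On the bijection between the feasible sets} \label{sec:bij}

Read literally, \cite[Theorem 4]{DS} asserts an objective-preserving bijection between the entire
feasible sets of $\QAP^h$ and $\GPP^h$. If $H'$ is trivial, this is contained in Theorem
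\ref{thm:main}(ii). For every other $m$ it can fail, so the restriction to invariant matrices is
necessary. This does not affect the value of any bound in \cite{DS}.

\begin{prop}
Suppose that $H'$ is nontrivial. Let $G$ be the complement of the cut graph, and let
$(r_{h1},r_{h2})=(s_1,s_2)$. Then no bijection between the feasible sets of $\QAP^h$ and $\GPP^h$
preserves the objective.
\end{prop}

\begin{proof}
The permutation matrices of $H'$ give $|H'|>1$ feasible points of $\QAP^h$ of value zero. We show
that $\GPP^h$ has only one such point $z$. We have $z_{s_11}=e$ and $z_{s_12}=0$, and all terms
of the objective $\sum_{v,w}a_{vw}\,z_{v1}\cdot z_{w2}$ vanish. The vertex $s_1$ is adjacent to
every other vertex $w\notin T_2$, so $\|z_{w2}\|^2=e\cdot z_{w2}=0$ for these $w$. The remaining
$m_2$ entries of column $2$ have length at most one and sum $m_2e$, so they all equal $e$. In the
same way, column $1$ is $e$ on $T_1$ and zero elsewhere. The row sums now determine column $3$.
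\end{proof}

\end{document}
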